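# Finite Encodings of Finite Resource Algebras for Translational Separation Logic Verifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A translational verifier has to express the resources of its front-end logic in the state model of an intermediate verification language (IVL). Existing results say when a given encoding is sound, but not when one exists. We prove that every finite partial commutative monoid, cancellative or not, has an encoding that can be written down. Each element becomes a finite disjunction of symbolic heaps, with only full and wildcard permissions. The translation adds no statements and commutes with the separating conjunction. For programs with self-framing assertions, it preserves and reflects validity under the angelic semantics of ViperCore.

For positive monoids, wildcards can be avoided exactly when $a\oplus b=a$ implies $b=0$. Disjunction cannot be avoided, even for a monoid with four elements. The proof rests on two constructions for finite concurrent systems: one makes all actions reversible, and the other detects inconsistent local views by conserved tokens. The encodings are computable, but very large.

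## 1 Introduction

A translational verifier reduces a verification problem to a program in an IVL such as Viper. Dardinier et al. [5] gave such IVLs a semantics in which `inhale` adds resources demonically and `exhale` removes them angelically. They used it to justify a front-end whose logic has the same state model as the IVL.

Many logics, however, bring resources of their own, such as permission models, protocol tokens and persistent knowledge. These are usually presented as partial commutative monoids (PCMs) [2, 11]. A tool builder can adopt an IVL that is parametric in the monoid, such as Raven [9], or encode the monoid in the heap of a fixed IVL. Such encodings are found by hand, and some have turned out to be unsound [12].

We ask which resources can be encoded at all. We require that each resource is replaced by a finite formula, that no statements are added, and that the translated program is valid exactly when the original is.

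***Challenge 1: Matching the laws of the monoid.*** Heaps satisfy laws that resources need not. For example, a heap $h$ is determined by $h\oplus h$. A resource must therefore be represented by many heaps. Any two compatible representatives must add up to a representative of the right sum, which must in turn split in every way that the monoid allows.

***Challenge 2: Constraining the angel.*** An `exhale` may remove any heap that satisfies the assertion, including one that the designer of the encoding did not intend. No such choice may let an invalid program verify.

***Challenge 3: Staying finite.*** One can provide a missing split by subdividing cells. The new parts form new sums, and these need splits of their own, so the process does not stop even for a finite monoid. Reusing cells to stop it risks making heaps disjoint whose resources are incompatible.

***Prior work.*** Ling et al. [12] give sufficient conditions for the soundness of a state encoding and verify three encodings. Hirsch and McLean [10] describe the partial algebras that can be represented with one set per element, a class that omits very small monoids. Classical representation theorems [6, 15, 16] cover broad classes of commutative monoids, but use infinite objects. To our knowledge, no earlier result provides finite encodings of all finite PCMs.

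***This work.*** We construct such encodings. We view splitting a resource as an action of a concurrent system, and heap cells as tokens that only the participants of an action may exchange. We then pass to a finite cover of the system in which two groups of participants hold disjoint tokens only if their views fit into one global state.

***Contributions and outline.***

- We prove that every finite PCM has an encoding by finite disjunctions of symbolic heaps (Theorem 2). The induced translation of programs with self-framing assertions is sound and complete (Theorem 3).
- We determine which finite positive PCMs need wildcards, and show that disjunction is necessary in general (Theorem 7).
- We construct finite reversible covers of concurrent systems (Lemma 2) and finite groups whose tokens detect all inconsistencies (Lemma 1).

§2 states the main results. §3 develops the two constructions, and §4 builds the encoding. §5 treats programs, §6 discusses related work, and §7 concludes. The proofs are self-contained and have not been mechanized.

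## 2 Key Ideas

### 2.1 ViperCore with User-Defined Resources

A PCM is a set with a partial, commutative and associative operation $\oplus$ and a unit $0$. We write $a\preceq b$ if $b=a\oplus c$ for some $c$. For sets $A,B$, we write $A*B$ for the set of defined sums $a\oplus b$ with $a\in A$ and $b\in B$.

A PCM is *positive* if $a\oplus b=0$ implies $a=0$. It is *strict* if $a\oplus b\preceq a$ implies $b=0$. Equivalently, it is positive and $a\oplus b=a$ implies $b=0$. Positive cancellative PCMs are strict, whereas PCMs with a nonzero duplicable element are not.

A stable ViperCore state [5] consists of a store and a *heap*, which maps some cells to a value and a permission in $(0,1]$. Heaps add if their values agree and their permissions sum to at most $1$. Throughout, assertions are self-framing, so we identify them with sets of stable states. The judgment $\langle C,u\rangle\to S$ relates a state to a set of outcomes, and its two main rules become

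$$\langle\mathtt{inhale}\ A,u\rangle\to\{u\}*A,\qquad \langle\mathtt{exhale}\ A,u\oplus v\rangle\to\{u\}\ \text{ for any } v\in A.$$

In $C_1;C_2$, the statement $C_2$ must reduce from every outcome of $C_1$. A program is *correct* in $u$ if it reduces from $u$ to some set. It is *valid* if it is correct in every state.

For a PCM $M$, the language ViperCore[$M$] has states $(\omega,m)$. Here $\omega$ is a stable ViperCore state, and $m$ maps *ghost names* to elements of $M$. Addition is componentwise, and `inhale` and `exhale` follow the rules above. Expressions and all other atomic statements see only $\omega$. The assertion $\mathsf{own}(\gamma,a)$ describes the resource $a$ at the name $\gamma$ and nothing else. Ghost updates can be expressed as an `exhale` followed by an `inhale`.

### 2.2 Encodings

**Definition 1.** An *encoding* of a PCM $M$ in a PCM $N$ consists of sets $[\![a]\!]\subseteq N$, for $a\in M$, and a relation $\lhd\subseteq N\times M$ with $0\lhd0$, such that:

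- **(E1)** $[\![0]\!]=\{0\}$. Moreover, $[\![a]\!]*[\![b]\!]$ equals $[\![a\oplus b]\!]$ if $a\oplus b$ is defined, and is empty otherwise.
- **(E2)** If $r\lhd a$ and $a\oplus b$ is defined, then $r\oplus h\lhd a\oplus b$ for some $h\in[\![b]\!]$.
- **(E3)** If $r\oplus h\lhd a$ and $h\in[\![b]\!]$, then $a=c\oplus b$ and $r\lhd c$ for some $c$.

The relation $r\lhd a$ says that $r$ is worth at most $a$. Condition (E1) addresses Challenge 1, and the other two address Challenge 2.

A *symbolic heap* is a finite separating conjunction of assertions $\mathtt{acc}(c)*c=v$ and $\mathtt{acc}(c,\_)*c=v$, for fixed cells $c$ and constants $v$. The first form denotes full permission. The second, a *wildcard*, denotes any positive permission.

**Theorem 2 (Finite encodings).** *Every finite PCM $M$ has an encoding in the heaps over a finite set of cells, such that each $[\![a]\!]$ is a finite disjunction of symbolic heaps. The encoding is computable from $M$. If $M$ is strict, it uses no wildcards.*

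To translate programs, we reserve one copy of these cells for each ghost name, for instance as fresh fields of an object. We define $[\![m]\!]$ and $\lhd$ name by name, which preserves (E1)–(E3). We then set

$$[\![A]\!]=\{(\omega,h)\mid(\omega,m)\in A,\ h\in[\![m]\!]\}.$$

This map commutes with $*$, disjunction and existential quantification. It leaves ordinary assertions unchanged and turns $\mathsf{own}(\gamma,a)$ into a finite formula about the fields of $\gamma$. The ViperCore program $[\![C]\!]$ is $C$ with each assertion $A$ replaced by $[\![A]\!]$.

**Theorem 3 (Soundness and completeness).** *Let $M$ be a finite PCM, and let $C$ be a ViperCore[$M$] program with self-framing assertions. Then $C$ is valid if and only if $[\![C]\!]$ is valid.*

### 2.3 Example: Deny-Guarantee Permissions

In deny-guarantee reasoning [8], a full permission splits into *deny* fractions or into *guarantee* fractions, and the two kinds exclude each other. Restricting to halves gives

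$$M_{\mathit{DG}}=\{0,d,g,1\},\qquad d\oplus d=g\oplus g=1,$$

with all other sums of nonzero elements undefined. Arrange four cells in a $2\times2$ grid. Let $[\![d]\!]$ say that we own one of the rows, $[\![g]\!]$ that we own one of the columns, and $[\![1]\!]$ that we own the grid. The two rows can be regrouped into the two columns, while a row always overlaps a column. With $r\lhd a$ defined as $r\in[\![a]\!]$, this is an encoding.

In larger monoids, a regrouping may involve only part of the state, and several regroupings may happen independently. This is why concurrency enters the construction.

***Summary.*** The general proof has four steps. We describe the splits of a strict PCM by a finite concurrent system (§4.1). We make this system reversible (§3.2), and take its tokens as cells (§3.1). Finally, we decompose an arbitrary finite PCM into strict layers, and use wildcards to record the passage from one layer to the next (§4.2).

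## 3 Tokens for Concurrent Systems

In this section, $P$ is a finite set of *agents*. Every *action* $e$ has a nonempty *domain* $\operatorname{dom}e\subseteq P$. Two actions are *independent* if their domains are disjoint. An action *avoids* $S\subseteq P$ if its domain is disjoint from $S$.

### 3.1 Separating Groups

Let $E$ be a finite set of actions. An *$E$-group* is a group with generators named by $E$, such that $e^2=1$ for all $e\in E$ and independent actions commute. Homomorphisms of $E$-groups respect the generators. We write $L_S$ for the subgroup generated by the actions that avoid $S$. The coset $gL_S$ is the view that the agents in $S$ have of $g$.

A *token* of an $E$-group $G$ is a map $\tau:G\to P$ such that, for all $g$ and $e$, the agents $\tau(g)$ and $\tau(ge)$ are equal or both lie in $\operatorname{dom}e$. The tokens held by $S$ at $g$ form the set

$$[S,g]=\{\tau\mid\tau(g)\in S\}.$$

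Constant maps are tokens. Hence, for fixed $g$, the map $S\mapsto[S,g]$ is an injective homomorphism of Boolean algebras. The definition of a token also gives

$$[S,ge]=[S,g]\quad\text{if } e \text{ avoids } S \text{ or avoids } P\setminus S.\tag{1}$$

**Definition 4.** An $E$-group is *separating* if $[S,g]\cap[T,h]=\emptyset$ implies $S\cap T=\emptyset$ and $gL_S\cap hL_T\neq\emptyset$.

The first conclusion always holds, because of the constant tokens.

**Lemma 1.** *Every finite $E$-group $G_0$ is a homomorphic image of a finite separating $E$-group.*

*Proof.* We use induction on $|E|$. For $E=\emptyset$, the trivial group is separating. Otherwise, pick $s\in E$, and let $Y=\operatorname{dom}s$ and $E'=E\setminus\{s\}$. By induction, there is a finite separating $E'$-group $G'$ with a homomorphism $g\mapsto\bar g$ onto the subgroup of $G_0$ generated by $E'$. Primes on $L_S$ and $[S,g]$ refer to $G'$.

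*The group.* Let $L=L'_Y$, and let $I$ be the set of cosets $kL$ in $G'$. For $i=kL$, put $\bar s_i=\bar ks\bar k^{-1}\in G_0$. This is well defined because $s$ commutes with the image of $L$.

Take one copy of $G_0$ for each $J\subseteq I$. In their direct product, let $s_i$ have $J$-coordinate $\bar s_i$ if $i\in J$, and $1$ otherwise. Let $F_J$ be generated by the $s_i$ with $i\in J$, and let $F=F_I$.

A word in the $s_i$ is trivial in $F$ exactly when, for every $J$, its subword of letters from $J$ is trivial in $G_0$. This has two consequences:

- Deleting the letters outside $J$ defines a homomorphism $\rho_J:F\to F_J$ that fixes $F_J$.
- The group $G'$ acts on $F$ by $g\cdot s_i=s_{gi}$, since this substitution permutes the subwords and conjugates their values by $\bar g$.

Let $G=F\rtimes G'$, with generators $s=(s_L,1)$ and $e=(1,e)$ for $e\in E'$. Thus

$$(f,g)\,s=(fs_{gL},g),\qquad(f,g)\,e=(f,ge).$$

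These elements generate $G$, and $s$ commutes with $L$, so $G$ is a finite $E$-group. Sending $(f,g)$ to the $I$-coordinate of $f$ times $\bar g$ is a homomorphism onto $G_0$.

*An intersection property.* For $J,J',K\subseteq I$, we have

$$F_JF_K\cap F_{J'}F_K=F_{J\cap J'}F_K.\tag{2}$$

Indeed, suppose $ab=a'b'$ with $a\in F_J$, $a'\in F_{J'}$ and $b,b'\in F_K$. Then $a=\rho_J(a)=\rho_J(a')\rho_J(b'b^{-1})$ lies in $F_{J\cap J'}F_K$, and so does $ab$. The other inclusion is clear. Taking inverses gives the same property for the right factor.

*Separation.* Suppose that $[S,(f,g)]$ and $[T,(f',h)]$ are disjoint. Since $L_\emptyset=G$, we may assume that $S$ and $T$ are nonempty. A token of $G'$, applied to the second coordinate, is a token of $G$. Hence $[S,g]'$ and $[T,h]'$ are disjoint, and $gL'_S$ meets $hL'_T$. After right multiplication by elements of $L'_S$ and $L'_T$, we may therefore assume that $g=h$.

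For a token $\alpha$ of $G'$, let $J_\alpha=\{kL\mid\alpha(k)\notin Y\}$, which is well defined by (1). We claim that $fF_{J_\alpha}$ meets $f'F_{J_\beta}$ for all $\alpha\in[S,g]'$ and $\beta\in[T,g]'$. If not, pick $p\in Y$ and define

$$\tau(u,k)=\begin{cases}\alpha(k)&\text{if }u\in fF_{J_\alpha},\\ \beta(k)&\text{if }u\in f'F_{J_\beta},\\ p&\text{otherwise.}\end{cases}$$

Actions in $E'$ do not change $u$, so they satisfy the token condition. The action $s$ replaces $u$ by $us_{kL}$. If this enters or leaves $fF_{J_\alpha}$, then $kL\notin J_\alpha$, so $\alpha(k)\in Y$. The same holds for $\beta$. Thus, whenever $s$ switches between cases, both values of $\tau$ lie in $Y$. So $\tau$ is a token that belongs to both $[S,(f,g)]$ and $[T,(f',g)]$, a contradiction.

Let $J$ be the intersection of these sets $J_\alpha$, and $K$ the intersection of these sets $J_\beta$. The claim and (2) give $f^{-1}f'\in F_JF_K$. So there is some $u\in fF_J\cap f'F_K$.

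If $kL\in J$, then $[Y,k]'$ and $[S,g]'$ are disjoint. As $G'$ is separating, $s$ avoids $S$, and $kL=glL$ for some $l\in L'_S$. Right multiplication by $lsl^{-1}\in L_S$ sends any $(v,g)$ to $(vs_{kL},g)$. Hence $(u,g)\in(f,g)L_S$. By symmetry, $(u,g)\in(f',g)L_T$. ∎

### 3.2 Reversible Covers

The actions needed in §4 overwrite information, so they do not form a group. We now repair this with finitely much extra state.

**Definition 5.** A *system* is a finite set $Z$ with finitely many actions, each acting as a map $z\mapsto ze$, such that:

- **(S1)** Independent actions commute.
- **(S2)** Each action $e$ is injective on every class of $\approx_{\operatorname{dom}e}$. Here $\approx_Y$ is the least equivalence with $z\approx_Yzf$ for all actions $f$ that avoid $Y$.

A *cover* of $Z$ is a system $Z'$, over the same agents but with its own actions, together with a surjection $\pi:Z'\to Z$ such that:

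- **(C1)** For every state $z'$ and action $e'$ of $Z'$, the states $\pi(z')$ and $\pi(z'e')$ are equal, or one is the image of the other under an action with domain $\operatorname{dom}e'$.
- **(C2)** For every $z'\in Z'$ and every action $e$ of $Z$, some action $e'$ with the same domain satisfies $\pi(z'e')=\pi(z')e$.

Covers compose, and involutions always satisfy (S2).

**Lemma 2.** *Every system has a cover in which all actions are involutions.*

*Proof.* It suffices to find a cover with fewer non-involutions. Let $s$ be a non-involution, with domain $Y$. Let $E_0$ be the set of involutions, and $E_1$ the set of non-involutions other than $s$. Lemma 1 gives a finite separating $E_0$-group $G$ that acts on $Z$ through the given involutions. Let $X$ be its set of tokens.

*Marking tokens.* On $Z_1=Z\times G\times\mathcal P(X)$, define

$$\begin{aligned}(z,g,R)\,e&=(ze,\ ge,\ R)&&\text{for }e\in E_0,\\ (z,g,R)\,t&=(zt,\ g,\ R\cup[\operatorname{dom}t,g])&&\text{for }t\in E_1,\\ (z,g,R)\,s&=(zs,\ g,\ R\setminus[Y,g]).\end{aligned}$$

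We call the tokens in $R$ *marked*. Independent actions commute, by (1) and because disjoint domains hold disjoint tokens.

For (S2), consider a non-involution with domain $T$, and two $\approx_T$-equivalent states with the same image. Their first components agree by (S2) for $Z$. Their second components agree, and so do their marks outside $[T,g]$. Their marks inside $[T,g]$ agree because actions that avoid $T$ change neither this set nor its marks. So $Z_1$ is a system.

*Detecting a return.* Call $W\subseteq Z_1$ *closed* if it is closed under all actions except $s$. Its *components* are the classes of the least equivalence on $W$ that relates $w$ to $wf$ whenever $f$ avoids $Y$. For a component $K$, let $W_K$ be the least closed set containing $Ks$. We claim that

$$w\in Ks\iff wf\in Ks\qquad\text{for all }w\in W_K\text{ and all }f\text{ that avoid }Y.\tag{3}$$

The forward direction follows from (S1). For the converse, suppose $wf\in Ks$. Write $w=k\,h_0t_1h_1\cdots t_mh_m$ with $k\in Ks$, $h_j\in G$ and $t_j\in E_1$. With $u_j=h_0\cdots h_{j-1}$ and $u=h_0\cdots h_m$, this becomes

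$$w=k\,(u_1t_1u_1^{-1})\cdots(u_mt_mu_m^{-1})\,u.$$

Let $g$ be the second component of $k$. Every state in $Ks$ has its second component in $gL_Y$ and has no mark in $[Y,g]$. Since $f$ avoids $Y$, these two properties pass from $wf$ to $w$. The first gives $u\in L_Y$.

Let $T_j=\operatorname{dom}t_j$. The action $t_j$ marks $[T_j,gu_j]$, and only $s$ removes marks. By the second property, $[T_j,gu_j]$ is disjoint from $[Y,g]$. As $G$ is separating, $t_j$ avoids $Y$, and $u_j=ll'$ with $l\in L_Y$ and $l'\in L_{T_j}$. Since $l'$ commutes with $t_j$, we get $u_jt_ju_j^{-1}=lt_jl^{-1}$ as maps on $Z_1$.

So $w$ is reached from $k$ by actions that avoid $Y$. The forward direction gives $w\in Ks$, which proves (3).

*The cover.* Let $Z'$ consist of the triples $(i,W,w)$ with $i\in\{0,1\}$, $W$ closed and $w\in W$. Actions other than $s$ act on $w$. We replace $s$ by one action with domain $Y$ for each $i$, each closed $W$ and each component $K$ of $W$. This action exchanges

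$$(i,W,k)\ \longleftrightarrow\ (1-i,W_K,ks)\qquad\text{for }k\in K,$$

and fixes all other states. It is a well-defined involution, because $s$ is injective on $K$.

Let $f$ avoid $Y$. Each of the two exchanged sets contains a state exactly when it contains its image under $f$, by the definition of components and by (3). Since $f$ commutes with $s$, it commutes with the new action. This proves (S1).

The projection from $Z'$ to $Z_1$ preserves every relation $\approx_T$, and the actions in $E_1$ leave $i$ and $W$ unchanged. Hence (S2) is inherited from $Z_1$. The projection to $Z$ is onto and satisfies (C1) and (C2). For $s$, the latter uses the action of the component that contains $w$. Only actions in $E_1$ can still be non-involutions. ∎

## 4 Constructing the Encoding

### 4.1 Strict Resources

We first represent the elements of a strict PCM by sets of exclusively owned cells.

**Definition 6.** A *set model* of a PCM $M$ consists of a finite set $X$, a family $D\subseteq\mathcal P(X)$ and a map $\mu:D\to M$ such that:

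- **(M1)** $\emptyset\in D$ and $\mu(\emptyset)=0$. If $x,y\in D$ are disjoint, then $x\cup y\in D$ and $\mu(x\cup y)=\mu(x)\oplus\mu(y)$.
- **(M2)** If $x,y\in D$ and $y\subseteq x$, then $x\setminus y\in D$.
- **(M3)** If $\mu(x)=a\oplus b$, then $x$ is the disjoint union of members of $D$ with values $a$ and $b$.
- **(M4)** If $\mu(x)\oplus b$ is defined, then some $y\in D$ disjoint from $x$ has value $b$.

A *seed* is a triple $(X_0,D_0,\mu_0)$ with $X_0$ finite that satisfies (M1), (M2) and $X_0\in D_0$.

The empty seed always exists. Other seeds will connect the layers in §4.2.

**Lemma 3.** *Let $M$ be finite and strict, and let $(X_0,D_0,\mu_0)$ be a seed. Then $M$ has a set model $(X,D,\mu)$ with disjoint nonempty sets $\varphi(c)\subseteq X$, for $c\in X_0$, such that for each $y\in D_0$, the set $\bigcup_{c\in y}\varphi(c)$ belongs to $D$ and has value $\mu_0(y)$.*

*Proof.* Let $n=|M|$, and let $\operatorname{rk}a<n$ be the number of elements $b\preceq a$ with $b\ne a$. Strictness gives $\operatorname{rk}(a\oplus b)>\operatorname{rk}a$ for $b\neq0$.

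*Configurations.* The set $P$ has a group of $3^n$ agents for each $c\in X_0$, and $3^{2n}$ further agents, one of which is called $\star$. For $y\subseteq X_0$, let $P_y$ be the union of the groups of its elements.

A *configuration* gives each agent a local state. The agent is *free*, or *raw*, or a member of a *block* $(B,a)$, where $B\subseteq P$ is the set of all agents in that state and $a\in M$. We require that $\star$ is free, that the raw agents form a set $P_y$ with $y\in D_0$, and that the sum of $\mu_0(y)$ and all block labels is defined.

A set $S$ is *aligned* if it is a union of blocks and of a raw set $P_{y'}$ with $y'\in D_0$. Its *value* is the sum of $\mu_0(y')$ and the labels of these blocks. Aligned sets are closed under disjoint unions and under differences of nested sets, and their values add.

Let $Z$ be the set of configurations in which every aligned set $S$, with value $v$, satisfies

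$$|P\setminus S|\ge3^{2n-\operatorname{rk}v},\qquad\text{and}\qquad|S|\ge3^{\operatorname{rk}v}\ \text{ if }v\ne0.\tag{4}$$

The configuration $z_0$ in which $P_{X_0}$ is raw and all other agents are free belongs to $Z$.

*Actions.* For each $Y\subseteq P$ with $|Y|\ge2$, fix a partition into $Y_1$ and $Y_2$, each of size at least $|Y|/3$, with $\star\notin Y_1$. For nonzero $a,b\in M$, there are the following actions with domain $Y$. Each does nothing if its test fails.

- $\mathit{split}(Y,a,b)$, for $\star\notin Y$, tests whether $Y$ is aligned with value $a\oplus b$. It overwrites $Y$ with the blocks $(Y_1,a)$ and $(Y_2,b)$.
- $\mathit{extend}(Y,a)$, for $\star\in Y$, tests whether $P\setminus Y$ is aligned with a value that can be added to $a$. It overwrites $Y_1$ with the block $(Y_1,a)$ and frees $Y_2$.

Both actions yield configurations. To check (4), consider an aligned set after a successful action. Either it was aligned before with the same value, or it has the form $S=U\cup Y_j$, where $U$ is disjoint from $Y$ and was aligned before, say with value $v$. By symmetry, take $j=1$, so that $S$ has value $v\oplus a$. Then

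$$|P\setminus S|\ge|P\setminus U|/3\ge3^{2n-\operatorname{rk}v-1}\ge3^{2n-\operatorname{rk}(v\oplus a)}.$$

For a split, $|S|\ge|U\cup Y|/3\ge3^{\operatorname{rk}(v\oplus a\oplus b)-1}\ge3^{\operatorname{rk}(v\oplus a)}$. For an extension, (4) applied to $P\setminus Y$ gives $|S|\ge|Y|/3\ge3^n$. So the actions map $Z$ to itself.

We also have the following invariance property.

> **(5)** An action that avoids $S$ or avoids $P\setminus S$ changes neither whether $S$ is aligned nor its value.

In the first case, this holds because alignment and value depend only on the local states in $S$. In the second case, the domain $Y$ lies inside $S$. For an extension, $S$ then contains $\star$ and is never aligned. For a successful split, $Y$ is aligned with the same value before and after. So $S$ is aligned exactly when $S\setminus Y$ is, and the first case applies to $S\setminus Y$.

By (5), independent actions do not affect each other's tests. They write to disjoint sets of agents, so they commute. Two $\approx_Y$-equivalent configurations agree on $Y$, and an action with domain $Y$ preserves everything outside $Y$. This gives (S2), so $Z$ is a system.

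*The model.* Take a cover $\pi:Z'\to Z$ from Lemma 2, and a state $z_0'$ above $z_0$. Lemma 1 gives a finite separating group $G$ that acts on $Z'$ through the actions of the cover. Put $z_g=\pi(z_0'g)$, and let $X$ be the set of tokens of $G$. Define

$$D=\{[S,g]\mid S\text{ is aligned in }z_g\},\qquad\mu([S,g])=\text{the value of }S\text{ in }z_g.$$

By (1), (5) and (C1), multiplying $g$ on the right by an element of $L_S$ or $L_{P\setminus S}$ changes neither $[S,g]$ nor the alignment and value of $S$. Let $S$ be aligned in $z_g$, and $T$ in $z_h$.

- If $[S,g]\subseteq[T,h]$, then $[S,g]$ is disjoint from $[P\setminus T,h]$. So $S\subseteq T$, and there is some $k\in gL_S\cap hL_{P\setminus T}$. Both sets are aligned in $z_k$ with their original values, and $[T,h]\setminus[S,g]=[T\setminus S,k]$. This proves (M2). If $[S,g]=[T,h]$, then $S=T$, so $\mu$ is well defined.
- If $[S,g]$ and $[T,h]$ are disjoint, then so are $S$ and $T$, and there is some $k\in gL_S\cap hL_T$. The union is $[S\cup T,k]$, and the values add. This proves (M1).

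Conditions (M3) and (M4) are trivial for zero summands. Otherwise, (4) ensures that the required action exists, namely $\mathit{split}(S,a,b)$ or $\mathit{extend}(P\setminus S,b)$. By (C2), it lifts to a generator $e$ with the same domain. We have $[S,ge]=[S,g]$, and the token sets of the new blocks at $ge$ are the required members of $D$.

Finally, take $\varphi(c)=[P_{\{c\}},1]$. ∎

### 4.2 Duplicable Resources

We now prove Theorem 2 for an arbitrary finite PCM $M$.

Identifying $a$ and $b$ whenever $a\preceq b\preceq a$ respects sums and their definedness. An encoding of the quotient yields an encoding of $M$, provided that $r\lhd a$ and $a\preceq a'$ imply $r\lhd a'$. This proviso lifts (E3), and it will hold by construction. So we may assume that $\preceq$ is antisymmetric.

***Layers.*** For $a\in M$, the finite set $\{b\mid a\oplus b=a\}$ is closed under $\oplus$. The sum of its members is its greatest element, the *core* $|a|$. The core is idempotent, lies below $a$, and is monotone in $a$. Every idempotent is its own core.

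For an idempotent $\kappa$, let $M_\kappa$ be the set of elements with core $\kappa$. By monotonicity,

$$\kappa\preceq b\preceq a\in M_\kappa\quad\text{implies}\quad b\in M_\kappa.\tag{6}$$

Hence $M_\kappa$ is a PCM with unit $\kappa$, if we keep just the sums that lie in $M_\kappa$. It is strict: if $a\oplus b\preceq a$ in $M_\kappa$, then $a\oplus b=a$, so $b\preceq\kappa\preceq b$.

***The tree.*** We build a tree in which each node $\nu$ has an idempotent $\kappa_\nu$ and a set model $(X_\nu,D_\nu,\mu_\nu)$ of $M_{\kappa_\nu}$. The root has the idempotent $0$, and its model comes from Lemma 3 with the empty seed.

A node $\nu$ has one child for each pair $(x,\kappa)$ such that $x\in D_\nu$, $\kappa$ is an idempotent strictly above $\kappa_\nu$, and $\mu_\nu(x)\oplus\kappa\in M_\kappa$. The child has the idempotent $\kappa$. Its model comes from Lemma 3 with the seed

$$X_0=x,\qquad D_0=\{y\in D_\nu\mid y\subseteq x\},\qquad\mu_0(y)=\mu_\nu(y)\oplus\kappa.$$

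These values lie in $M_\kappa$ by (6). The tree is finite, because idempotents increase along each branch.

We add the children one at a time, and place all models in a common set of cells. Replacing a cell by several copies of itself preserves set models. Let $k$ be a common multiple of the sizes of the sets $\varphi(c)$ of the new child. Replace every existing cell by $k$ copies, and every cell of $\varphi(c)$ by $k/|\varphi(c)|$ copies. Now identify $\varphi(c)$ with the copies of $c$, and let all other cells of the child be fresh. Then $D_0$ is a subfamily of the child's model.

Define the *frozen* cells by $\Phi_{\mathrm{root}}=\emptyset$ and $\Phi_{\nu'}=\Phi_\nu\cup(X_\nu\setminus x)$ for the child $\nu'$ given by $(x,\kappa)$. By induction, $\Phi_\nu$ is disjoint from $X_\nu$. Counting each node among its own ancestors, induction along a branch also gives:

> **(7)** If $\lambda$ is an ancestor of $\nu$, and $y\in D_\lambda$ is disjoint from $\Phi_\nu$, then $y\in D_\nu$ and $\mu_\nu(y)=\mu_\lambda(y)\oplus\kappa_\nu$.

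***Codes.*** Number the nodes, and add a *control cell* $c_j$ for each depth $j\ge1$ of the tree. Let $\nu$ have depth $d$, and let $x\in D_\nu$. A *$(\nu,x)$-code* is a heap that holds exactly:

- full permission to each cell of $x$, with value $0$;
- some positive permission to each cell of $\Phi_\nu$, with value $0$;
- some positive permission to $c_1,\dots,c_d$, where $c_j$ stores the ancestor of $\nu$ at depth $j$.

The $(\nu,x)$-codes are the models of one symbolic heap. A code determines $\nu$ and then $x$, and its *label* is $\mu_\nu(x)$. It is *small* if all its permissions outside $x$ are below $1$.

Let $[\![0]\!]$ contain only the empty heap. For $a\neq0$, let $[\![a]\!]$ be the set of codes with label $\succeq a$. This is a finite disjunction of symbolic heaps. Let $r\lhd a$ hold if $r\preceq q$ for some small code $q$ with label $\preceq a$.

*Proof of Theorem 2.* The empty heap is a small code with label $0$, so $0\lhd0$. The cases of (E1)–(E3) that add or remove the element $0$ are trivial, and we omit them.

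*(E1).* Take a $(\lambda,y)$-code and a $(\nu,x)$-code that are compatible, where $\lambda$ is no deeper than $\nu$. The control cells show that $\lambda$ is an ancestor of $\nu$. The cells of $y$ are fully owned, so $y$ is disjoint from $x$ and from $\Phi_\nu$. By (7) and (M1), the sum is a $(\nu,x\cup y)$-code with label $\mu_\nu(x)\oplus\mu_\lambda(y)$. So $[\![a]\!]*[\![b]\!]$ is empty unless $a\oplus b$ is defined, and is then contained in $[\![a\oplus b]\!]$.

Conversely, take a $(\nu,x)$-code with label $a\oplus b'$, where $b'\succeq b$. By (6), this label is the sum of $a\oplus\kappa_\nu$ and $b'\oplus\kappa_\nu$ in $M_{\kappa_\nu}$. Split $x$ by (M3), and halve all other permissions. The two parts lie in $[\![a]\!]$ and $[\![b]\!]$.

*(E2).* Let $r\preceq q$, where $q$ is a small $(\nu,x)$-code with label $a'\preceq a$. Then $a'\oplus b$ is defined. Let $\kappa=|a'\oplus b|\succeq\kappa_\nu$. By (6), both $a'\oplus\kappa$ and $b\oplus\kappa$ lie in $M_\kappa$, and their sum is $a'\oplus b$.

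Let $\nu'=\nu$ if $\kappa=\kappa_\nu$. Otherwise, let $\nu'$ be the child given by $(x,\kappa)$. In both cases, $\mu_{\nu'}(x)=a'\oplus\kappa$. By (M4), some $y\in D_{\nu'}$ disjoint from $x$ has value $b\oplus\kappa$. Take a $(\nu',y)$-code $h$ with sufficiently small permissions outside $y$. Then $h\in[\![b]\!]$, and $q\oplus h$ is a small code with label $a'\oplus b$. Hence $r\oplus h\lhd a\oplus b$.

*(E3).* Let $r\oplus h\preceq q$, where $q$ is a small $(\nu,x)$-code with label $\preceq a$, and $h$ is a $(\lambda,y)$-code with label $\succeq b$. The control cells show that $\lambda$ is an ancestor of $\nu$. Since $q$ is small, $y\subseteq x$. By (7) and (M2), both $y$ and $x\setminus y$ lie in $D_\nu$, so

$$\mu_\nu(x\setminus y)\oplus b\preceq\mu_\nu(x)\preceq a.$$

Thus $a=c\oplus b$ for some $c\succeq\mu_\nu(x\setminus y)$. Removing the cells of $y$ from $q$ leaves a small $(\nu,x\setminus y)$-code above $r$. Hence $r\lhd c$.

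Every step of §3 and §4 is an explicit finite construction, so the encoding is computable. If $M$ is strict, then $0$ is its only idempotent. The tree is then a single node, and no wildcards occur. ∎

## 5 Front-End Soundness and Completeness

### 5.1 Translating Programs

*Proof of Theorem 3.* Consider two programs that differ only in their assertions. A relation $\sim$ between their states is a *simulation* if the following holds for corresponding statements $C$ and $C'$. Whenever $u\sim u'$ and $\langle C,u\rangle\to S$, there is a reduction $\langle C',u'\rangle\to S'$ such that every state of $S'$ is related to some state of $S$. A simulation transfers correctness from $u$ to $u'$.

We use relations that require equal components $\omega$ and otherwise constrain only the ghost components. For these, it suffices to check `inhale` and `exhale`. Other atomic statements and branch conditions see only $\omega$. For a sequential composition, we choose a related intermediate state for each intermediate state of the second program and apply induction.

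*Monotonicity.* In either language, relate $(\omega,m)$ to $(\omega,m')$ if $m\preceq m'$, using the same program on both sides. Whatever can be added to $m'$ can be added to $m$, and whatever can be removed from $m$ can be removed from $m'$. In both cases, the results can be chosen to be related. So a program is valid exactly when it is correct in all states $(\omega,0)$.

*Completeness.* Relate the state $(\omega,m)$ of $C$ to the state $(\omega,r)$ of $[\![C]\!]$ if $r\in[\![m]\!]$. If the translation inhales $h\in[\![b]\!]$, then by (E1) the sum $m\oplus b$ is defined and $r\oplus h\in[\![m\oplus b]\!]$. If $C$ exhales $b$ from $m=c\oplus b$, then (E1) splits $r$ into a member of $[\![c]\!]$ and a member of $[\![b]\!]$. The translation exhales the latter.

*Soundness.* Relate the state $(\omega,r)$ of $[\![C]\!]$ to the state $(\omega,m)$ of $C$ if $r\lhd m$. The case of `inhale` is (E2), and the case of `exhale` is (E3).

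Both relations connect $(\omega,0)$ with $(\omega,0)$. The theorem follows by monotonicity. ∎

### 5.2 What the Target Language Needs

The following limits do not depend on Definition 1. A *faithful translation* of $M$ is any assignment of sets of heaps to its elements that preserves and reflects the validity of all sequences of statements `inhale` $a$, `exhale` $a$ and `exhale false`.

**Theorem 7 (Necessity of wildcards and disjunction).**

1. *A finite positive PCM has a faithful translation by finite disjunctions of wildcard-free symbolic heaps if and only if it is strict. This remains true if constant fractional permissions are allowed.*
2. *$M_{\mathit{DG}}$ has no faithful translation by assertions that contain the average of any two of their compatible members. In particular, it has none by single symbolic heaps, even with fractions and wildcards.*

*Proof.* (1) Sufficiency follows from Theorems 2 and 3. For necessity, suppose $a\oplus b\preceq a$ with $b\ne0$. The program `inhale` $a$; `exhale false` is invalid, so the translation of $a$ contains some finite heap. The program `exhale` $b$ is invalid by positivity, so the translation of $b$ does not contain the empty heap. It has finitely many disjuncts, so each of its heaps has total permission at least some fixed $\varepsilon>0$.

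Now `inhale` $a$ followed by $k$ copies of `exhale` $b$ is valid for every $k$. Its translation is invalid for large $k$.

(2) Let $A$ and $B$ translate $d$ and $g$. The program `inhale` $d$; `inhale` $d$; `exhale false` is invalid, so there are compatible $x_1,x_2\in A$. The program `inhale` $d$; `inhale` $d$; `exhale` $g$; `exhale` $g$ is valid, so $x_1\oplus x_2\succeq y_1\oplus y_2$ for some $y_1,y_2\in B$.

The averages $x\in A$ and $y\in B$ satisfy $y\preceq x$, and $x\oplus x$ is defined. Hence $x\oplus y$ is defined. The valid program `inhale` $d$; `inhale` $g$; `exhale false` therefore has an invalid translation. ∎

Part 2 covers all encodings that use one heap per element, and all encodings by the combinable assertions of Dardinier, Müller and Summers [4].

## 6 Related Work

***State encodings.*** We use the operational semantics of Dardinier et al. [5], who introduced its angelic choice to abstract over back-end algorithms. Our results show that angelic choice over finite disjunctions also provides every finite resource algebra. Ling et al. [12] prove soundness for homomorphic encoding relations under a condition called backward satisfiability. Our (E1) and (E3) are counterparts of those two requirements, and our contribution is the existence of encodings. Representing one permission by a family of shares goes back at least to the treatment of counting permissions by Dockins, Hobor and Appel [7].

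***Representing monoids by sets.*** Hirsch and McLean [10] axiomatize the partial algebras that are isomorphic to families of sets under disjoint union, and show that no finite axiomatization exists. Trnková [15] represents commutative semigroups by sets of infinite vectors. Wehrung [16] embeds positive commutative monoids in refinement monoids, and Dobbertin [6] realizes countable positive refinement monoids by measures on Boolean algebras with a splitting property like (M3). These results do not yield finite representations.

Pták and Wright [14] show that every orthomodular poset is a homomorphic image of a family of sets closed under complements and disjoint unions, with each finite compatible subset having some compatible lift. Lemma 3 requires more: the family is finite, and *every* representative admits every split and every extension.

***Finite groups and covers.*** Finite groups with controlled coset intersections were developed by Otto [13] for hypergraph covers. Groups that admit deletion of generators, and their semidirect products with a group permuting those generators, are central to the work of Auinger, Bitterlich and Otto [1]. Lemma 1 borrows these devices. It adds the tokens, and an induction in which the tokens of one stage control the next while independent generators continue to commute.

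***Concurrency and reversibility.*** Our systems are modeled on Zielonka's asynchronous automata [17]. Danos and Krivine [3] make concurrent computations reversible by storing their causal history, which grows without bound. Lemma 2 uses finite state. In exchange, a backward step leads to a possible predecessor, which need not be the one from which the run came.

## 7 Conclusion

Every finite resource algebra can be replaced by finite disjunctions of points-to assertions, without changing which programs with self-framing assertions are valid. Exclusive ownership suffices for strict algebras, and wildcards supply the rest.

This is a result about expressiveness. Our construction iterates exponentials, and checking its output requires a back-end that can search over disjunctions of resources. We leave open how small encodings can be, and which infinite resource algebras have finitely described encodings over finitely many cells.
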